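# Minimax Rates for Universal Estimation of Directed Information under Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhao, Permuter, Kim, and Weissman proved that a universal sequential probability assignment yields an $L_1$-consistent estimate of the directed information rate of a stationary ergodic pair with finite alphabets. We show that their context tree weighting estimator, with a depth of order $\log n$, converges almost surely for every such pair. We then determine the minimax error under mixing, up to a factor depending only on the alphabet sizes. If the $\beta$-mixing coefficients are bounded by a nonincreasing sequence $b(g)$, the error has order $(1+\sum_{g\le\log n}b(g))/\log n$, and the same estimator attains it without knowing $b$. In particular, the order is $1/\log n$ even for binary 1-dependent pairs. When the two alphabets have at least three and four letters, respectively, we also find the rate for every bound on the $\alpha$-mixing coefficients. It is attained with a depth chosen according to the bound, and it shows that exponential $\alpha$-mixing does not permit uniformly consistent estimation.**

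## I. Introduction

Directed information [1], [2] measures how much the past and present of one process reveal about the next symbol of another. It describes the capacity of channels with feedback and is widely used to infer causal influence from time series. See [3] for a recent survey.

Zhao, Permuter, Kim, and Weissman [4] estimated its rate by averaging the conditional entropies of the predictions of a universal probability assignment. They proved convergence in $L_1$, with no rate, and implemented the method by context tree weighting (CTW). Jiao et al. [5] obtained almost sure convergence and the rate $O(n^{-1/2}\log^{3/2}n)$ for this estimator when both the pair and its second component are irreducible aperiodic Markov chains of order at most the tree depth. They also proved a minimax lower bound of order $n^{-1/2}$, and almost sure convergence for all ergodic pairs of a different estimator based on code lengths. Kontoyiannis and Skoularidou [6] obtained the rate $n^{-1/2}$ for the plug-in estimator in the Markov setting. For unbounded memory, Talata [7] studied Markov approximations under non-nullness and continuity assumptions, and Santana and Ferreira [8] studied concentration of the empirical transfer entropy. At the other extreme, there is no universal rate for the redundancy of codes over all ergodic sources [9], or even over all B-processes [10].

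Mixing conditions [11] are the usual nonparametric assumptions between these extremes. Unlike the Markov property, they pass from a pair to its components. To our knowledge, the accuracy attainable under mixing alone has not been determined. In this paper we show that it is governed by

$$
\mathsf B_n(b)=\frac1{\log n}\Big(1+\sum_{1\le g\le\log n}b(g)\Big),\qquad
\mathsf A_n(a)=\min_{g\ge1}\frac{g}{\log\big(2/\max\{a(g),1/n\}\big)},\tag{1}
$$

where $b(g)$ and $a(g)$ bound the $\beta$- and $\alpha$-mixing coefficients across a gap of $g$ symbols. All alphabets are finite, and our results are as follows.

- The estimator of [4] converges almost surely for every stationary ergodic pair if the assignment is pointwise universal. This includes CTW with a depth $D_n$ of order $\log n$ (Theorem 1).
- With depth $D_n$, its expected error is $O(\mathsf B_n(b))$, and it is $O(\mathsf A_n(a))$ if $a(g)\le1/g$. For arbitrary $a$, the second bound holds with a depth depending on $a$ (Theorem 2).
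- No estimator has a worst-case error of smaller order. We prove this for all alphabets in the $\beta$-mixing case (Theorem 3), and for $|\mathcal X|\ge3$, $|\mathcal Y|\ge4$ in the $\alpha$-mixing case (Theorem 4).

The analysis of this estimator in [4], [5] compares the predictions with the true conditional laws by Pinsker's inequality, and so involves the square root of the redundancy. We avoid that loss by comparing them with empirical laws. For the lower bounds, we hide the causal influence in parity checks that are invisible in a sample of size $n$ and leave little dependence across a short gap.

*Notation:* We write $Z_i=(X_i,Y_i)$, $Z_i^j=(Z_i,\dots,Z_j)$, and $Z^j=Z_1^j$. The alphabets $\mathcal X,\mathcal Y$ have at least two letters each, and $q=|\mathcal X||\mathcal Y|$. Processes are indexed by the integers, and $\log$ has base 2. The total variation distance is $\|P-P'\|=\sup_A|P(A)-P'(A)|$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

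## II. Preliminaries

We recall directed information, the properties of CTW that we need, and the mixing coefficients.

### A. Directed information

For a stationary pair with law $P$, let

$$
c_j(P)=H(Y_{j+1}\mid X_{j+1},Z^j),\qquad j\ge0 .
$$

This sequence decreases to the causally conditional entropy rate $\mathrm H(\mathbf Y\|\mathbf X)=H(Y_0\mid X_0,Z_{-\infty}^{-1})$. The directed information rate is [2], [4]

$$
\mathrm I(\mathbf X\to\mathbf Y)=\mathrm H(\mathbf Y)-\mathrm H(\mathbf Y\|\mathbf X).
$$

The entropy rate $\mathrm H(\mathbf Y)$ is the special case of $\mathrm H(\mathbf Y\|\mathbf X)$ in which $\mathbf X$ is constant.

The numbers $h_j=H(Z_{j+1}\mid Z^j)$ decrease to the entropy rate $h$ of the pair. Put

$$
J_k=I(Z_{-\infty}^0;Z^k)=\sum_{j=0}^{k-1}(h_j-h).
$$

Then $J_k$ is nondecreasing and $J_k/k$ is nonincreasing. By the chain rule,

$$
c_j(P)-\mathrm H(\mathbf Y\|\mathbf X)=I(Y_0;Z_{-\infty}^{-j-1}\mid X_0,Z_{-j}^{-1})\le h_j-h .
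$$

Hence

$$
\frac1k\sum_{j=0}^{k-1}c_j(P)\le \mathrm H(\mathbf Y\|\mathbf X)+\frac{J_k}{k}.\tag{2}
$$

### B. Sequential probability assignments and context tree weighting

A sequential probability assignment $Q$ specifies a distribution $Q_i=Q(\cdot\mid Z^{i-1})$ at each time $i$, and $Q(Z^n)=\prod_{i\le n}Q_i(Z_i)$. We allow $Q$ to depend on the sample size $n$.

**Definition 1** *The assignment $Q$ is pointwise universal if, for every stationary ergodic $P$,*

$$
\limsup_{n\to\infty}\frac1n\log\frac{P(Z^n)}{Q(Z^n)}\le0\quad\text{almost surely.}
$$

For CTW with depth $D$ [12], [13], we take $Q_i$ to be uniform when $i\le D$. For $i>D$, the context is $S_i=Z_{i-D}^{i-1}$. A transition matrix $T$ of order $D$ has likelihood $\mathcal L_t(T)=\prod_{i=D+1}^tT(Z_i\mid S_i)$.

We use two standard facts. There is a prior $w$ on these matrices such that, for every sequence, every $n\ge2$, and every $t\le n$,

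$$
\prod_{i=D+1}^tQ_i(Z_i)=\int\mathcal L_t\,dw,\qquad
\log\frac{\max_T\mathcal L_t(T)}{\int\mathcal L_t\,dw}\le\kappa\triangleq2q^{D+1}\log n.\tag{3}
$$

The inequality holds because the full tree has weight at least $2^{-q^D}$, and the Krichevsky–Trofimov estimator at each of its $q^D$ leaves has regret at most $\frac{q-1}2\log n+\log q$.

### C. Mixing coefficients and minimax risk

For $g\ge1$, define

$$
\alpha(g)=\sup_{A\in\sigma(Z_{-\infty}^0),\,B\in\sigma(Z_{g+1}^\infty)}|P(A\cap B)-P(A)P(B)|,\qquad
\beta(g)=\mathsf E\big\|P_{Z_{g+1}^\infty\mid Z_{-\infty}^0}-P_{Z_{g+1}^\infty}\big\|.
$$

Here $g$ counts the omitted symbols, so the usual lag is $g+1$. A pair is 1-dependent if $\beta(1)=0$. We also need a coefficient for a finite block:

$$
\theta(g,k)\triangleq\mathsf E\big\|P_{Z_{g+1}^{g+k}\mid Z_{-\infty}^0}-P_{Z^k}\big\|\le\min\{\beta(g),\,q^k\alpha(g)\}.\tag{4}
$$

The second bound follows by summing $\mathsf E|P(B\mid Z_{-\infty}^0)-P(B)|\le2\alpha(g)$ over the $q^k$ values of the block.

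**Definition 2** *A profile is a nonincreasing sequence in $[0,1]$. For profiles $a$ and $b$, let $\mathcal P_\alpha(a)$ and $\mathcal P_\beta(b)$ be the classes of stationary ergodic pairs satisfying $\alpha(g)\le a(g)$ and $\beta(g)\le b(g)$, respectively, for all $g\ge1$. The minimax risk of a class $\mathcal P$ is*

$$
R_n(\mathcal P)=\inf_{\tilde I}\ \sup_{P\in\mathcal P}\ \mathsf E\big|\tilde I(Z^n)-\mathrm I(\mathbf X\to\mathbf Y)\big|.
$$

For $n\ge2$, both quantities in (1) are at least $1/(2\log n)$, and $\mathsf A_n(a)\le1$. Both are nondecreasing in the profile.

## III. Estimation of $\mathrm I(\mathbf X\to\mathbf Y)$

Let $f$ map a distribution on $\mathcal X\times\mathcal Y$ to its conditional entropy $H(Y\mid X)$. With $Q$ the CTW assignment of depth $D$, Algorithm 1 of [4] returns

$$
\widehat H_{n,D}(\mathbf Y\|\mathbf X)=\frac1n\sum_{i=D+1}^nf(Q_i).
$$

Running it on $Y^n$ alone gives $\widehat H_{n,D}(\mathbf Y)$. We set

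$$
\widehat I_{n,D}=\widehat H_{n,D}(\mathbf Y)-\widehat H_{n,D}(\mathbf Y\|\mathbf X),\qquad
D_n=\Big\lfloor\frac{\log n}{8\log q}\Big\rfloor .
$$

The first lemma applies the continuity argument of Alicki and Fannes [14] and Winter [15] to a sum of conditional entropies. Its last term does not grow with the number of summands.

**Lemma 1** *Let $U_1,\dots,U_k$ have finite alphabets, and let $V_1,\dots,V_k$ be random elements such that $V_{j+1}$ determines $(U_j,V_j)$. Put $\Psi(P)=\sum_jH_P(U_j\mid V_j)$ and $M=\sum_j\log|\mathcal U_j|$. If $\|P-P'\|=\delta$, then*

$$
|\Psi(P)-\Psi(P')|\le M\delta+2\sqrt\delta .
$$

*Proof:* By the Jordan decomposition, there are laws $R,R'$ with $P+\delta R=P'+\delta R'$. Write this measure as $(1+\delta)\bar P$, and let the binary variable $\Theta$ indicate whether a sample from $\bar P$ came from $P$ or from $R$. Then

$$
0\le\Psi(\bar P)-\frac{\Psi(P)+\delta\Psi(R)}{1+\delta}=\sum_jI(U_j;\Theta\mid V_j)\le H(\Theta)\le\frac{2\sqrt\delta}{1+\delta},
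$$

by the chain rule and the bound $2\sqrt{p(1-p)}$ on the binary entropy. The same holds for $P',R'$. Subtract the two relations and use $0\le\Psi\le M$. ∎

In particular,

$$
|f(P)-f(P')|\le3\|P-P'\|^{1/2}\log q.\tag{5}
$$

**Lemma 2** *For every stationary pair and all $k,g\ge1$,*

$$
J_k\le4\Big(1+\sum_{j=1}^{k-1}\beta(j)\Big)\log q,\qquad\text{and}\qquad J_k\le4g\log q\ \text{ if }\ \alpha(g)\le q^{-2k}.
$$

*Proof:* For $g<k$, apply Lemma 1 to the joint law of $Z_{-\infty}^0$ and $Z_{g+1}^k$ and to the product of their marginals. This gives

$$
I\big(Z_{g+1}^{\min(2g,k)};Z_{-\infty}^0\mid Z_{2g+1}^k\big)\le g\beta(g)\log q+2\sqrt{\beta(g)}\le2g\beta(g)\log q+\frac1g .
$$

Sum over the powers of two $g<k$, and add $\log q$ for the symbol $Z_1$. Since $g\beta(g)\le2\sum_{g/2<j\le g}\beta(j)$, the first claim follows.

If $\alpha(g)\le q^{-2k}$, then $\theta(g,k)\le1/k$ by (4). Lemma 1 now gives

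$$
J_k\le J_{g+k}\le g\log q+I(Z_{g+1}^{g+k};Z_{-\infty}^0)\le g\log q+\log q+2\le 4g\log q.\qquad∎
$$

Next we show that CTW predicts nearly the empirical distribution in any context that it has seen often. Let $N_i$ be the number of times $j$, with $D<j<i$, at which $S_j=S_i$. Let $\hat P_i$ be the empirical distribution of the corresponding symbols $Z_j$.

**Lemma 3** *For every sequence and every $i\le n$ with $N_i\ge1$, we have $\|Q_i-\hat P_i\|\le\sqrt{\kappa/N_i}$.*

*Proof:* Let $w_i$ be the posterior given $Z^{i-1}$, so that $Q_i=\int T(\cdot\mid S_i)\,dw_i(T)$. Let $\hat T$ maximize $\mathcal L_{i-1}$, and write $\mathrm{KL}$ for relative entropy. Then

$$
N_i\,\mathrm{KL}(\hat P_i\|Q_i)
\overset{(a)}{\le}\int\log\frac{\mathcal L_{i-1}(\hat T)}{\mathcal L_{i-1}(T)}\,dw_i(T)
\overset{(b)}{=}\log\frac{\mathcal L_{i-1}(\hat T)}{\int\mathcal L_{i-1}\,dw}-\mathrm{KL}(w_i\|w)
\overset{(c)}{\le}\kappa,
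$$

where

- (a) uses convexity, and the fact that the integrand is a sum of nonnegative terms, one for each context, of which one is $N_i\,\mathrm{KL}(\hat P_i\|T(\cdot\mid S_i))$,
- (b) is Bayes' rule,
- (c) follows from (3).

Pinsker's inequality completes the proof. ∎

**Lemma 4** *For every stationary pair, every $n\ge2$, and all $D,g\ge1$,*

$$
\mathsf E\big|\widehat I_{n,D}-\mathrm I(\mathbf X\to\mathbf Y)\big|\le\frac{2(J_D+2)}{D}+C\big(\theta(g,2D)+\eta^{1/4}\big)\log q,\tag{6}
$$

*where $\eta=q^{2D+1}(g+2D+\log n)/n$.*

*Proof:* It suffices to prove half of this bound for the estimate of $\mathrm H=\mathrm H(\mathbf Y\|\mathbf X)$. Replacing $\mathbf X$ by a constant then treats $\mathrm H(\mathbf Y)$, and does not increase the alphabet size, $J_D$, or $\theta=\theta(g,2D)$. Put $m=g+2D$. We may assume $\eta\le1$, since the bound is otherwise trivial.

Let $\mathcal F_i=\sigma(Z_{-\infty}^i)$ and $W_i=Z_{i-2D+1}^i$. Let $\pi$ be the law of $W_i$, and $\pi_i$ its conditional law given $\mathcal F_{i-m}$. Thus $\mathsf E\|\pi_i-\pi\|=\theta$.

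If each $\xi_i$ is $\mathcal F_i$-measurable and $\mathsf E[\xi_i\mid\mathcal F_{i-m}]=0$, then terms at distance at least $m$ are orthogonal, so

$$
\mathsf E\Big(\sum_i\xi_i\Big)^2\le2m\sum_i\mathsf E\xi_i^2.\tag{7}
$$

For $t\ge m$, let $\nu_t$ be the stationary law obtained by repeating $Z^t$ periodically with a uniform phase. Let $\delta_t$ be the distance between its $2D$-block marginal and $\pi$. That marginal is within $2D/t$ of the empirical distribution of $W_1,\dots,W_t$. Apply (7) to $\xi_i=\mathbf 1\{W_i=z\}-\pi_i(z)$, which has second moment at most $\pi(z)$. Summing over $z$ by the Cauchy–Schwarz inequality gives

$$
\mathsf E\delta_t\le\theta+2\sqrt{mq^{2D}/t}.\tag{8}
$$

The times $i<2m$ contribute at most $(2m/n)\log q$ to the error. For $i\ge2m$, let $\nu_{i-m}(\cdot\mid s)$ be the law of the next symbol after the context $s$ under $\nu_{i-m}$, taken to be uniform if $s$ has probability zero. Put

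$$
\phi_i(s)=f\big(\nu_{i-m}(\cdot\mid s)\big),\qquad \bar\phi_i=\mathsf E[\phi_i(S_i)\mid\mathcal F_{i-m}].
$$

The function $\phi_i$ is $\mathcal F_{i-m}$-measurable. We bound in turn the four terms of

$$
f(Q_i)-\mathrm H=\big[f(Q_i)-\phi_i(S_i)\big]+\big[\phi_i(S_i)-\bar\phi_i\big]+\big[\bar\phi_i-c_D(\nu_{i-m})\big]+\big[c_D(\nu_{i-m})-\mathrm H\big].
$$

*First term.* The counts of $(D+1)$-blocks in $Z^{i-1}$ differ from their cyclic counts in $Z^{i-m}$ by at most $2m$ in total. Hence $\|\hat P_i-\nu_{i-m}(\cdot\mid S_i)\|\le\min\{1,2m/N_i\}$ when $N_i\ge1$. By Lemma 3,

$$
\big\|Q_i-\nu_{i-m}(\cdot\mid S_i)\big\|\le C\sqrt{\frac{\kappa+m}{N_i+1}},
$$

and this also holds when $N_i=0$. On successive visits to one context, $N_i$ takes the values $0,1,2,\dots$. Therefore $\sum_i(N_i+1)^{-1/2}\le2\sqrt{q^Dn}$. By (5) and Jensen's inequality, the first term contributes at most $C\eta^{1/4}\log q$.

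*Second term.* By (7), its contribution to the expected error is at most $\sqrt{2m/n}\,\log q$.

*Third term.* The numbers $\bar\phi_i$ and $c_D(\nu_{i-m})$ are the means of $\phi_i$ under the context distributions induced by $\pi_i$ and $\nu_{i-m}$. They differ by at most $(\|\pi_i-\pi\|+\delta_{i-m})\log q$.

*Fourth term.* Since $\nu=\nu_{i-m}$ is stationary,

$$
\frac1D\sum_{j=D}^{2D-1}c_j(\nu)\le c_D(\nu)\le\frac1D\sum_{j=0}^{D-1}c_j(\nu).
$$

Both sums depend only on the $2D$-block marginal and have the form required in Lemma 1, with $M\le D\log q$. If $\nu$ is replaced by $P$, the left side is at least $\mathrm H$, and by (2) the right side is at most $\mathrm H+J_D/D$. Thus

$$
|c_D(\nu_{i-m})-\mathrm H|\le\frac{J_D+2}{D}+\delta_{i-m}\log q .
$$

Finally, (8) gives $\frac1n\sum_{i\ge2m}\mathsf E\delta_{i-m}\le\theta+C\sqrt\eta$. Adding the four contributions proves the claim. ∎

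We now strengthen Theorem 1 of [4], first in the mode of convergence. The proof uses the Hellinger supermartingale, as in Vovk [16]. Dębowski and Steifer [17] give related results on prediction with universal measures.

**Theorem 1** *Let $(\mathbf X,\mathbf Y)$ be stationary and ergodic. If $Q$ is pointwise universal, then*

$$
\frac1n\sum_{i=1}^nf(Q_i)\to\mathrm H(\mathbf Y\|\mathbf X)\quad\text{almost surely and in }L_1 .
$$

*In particular, $\widehat I_{n,D_n}\to\mathrm I(\mathbf X\to\mathbf Y)$ almost surely and in $L_1$.*

*Proof:* Let $P_i=P(\cdot\mid Z^{i-1})$ and $u_i=\sum_z\sqrt{P_i(z)Q_i(z)}$. Since $ue^{1-u}\le1$, successive conditioning gives

$$
\mathsf E\Big[\sqrt{Q(Z^n)/P(Z^n)}\ \exp\sum_{i=1}^n(1-u_i)\Big]\le1 .
$$

By Markov's inequality and the Borel–Cantelli lemma, the quantity in brackets is almost surely at most $n^2$ for all large $n$. Pointwise universality then implies $\sum_{i\le n}(1-u_i)=o(n)$.

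As $\|P_i-Q_i\|^2\le2(1-u_i)$, inequality (5) shows that $\frac1n\sum_i|f(Q_i)-f(P_i)|\to0$ almost surely. By [4, Corollary 1], $\frac1n\sum_if(P_i)\to\mathrm H(\mathbf Y\|\mathbf X)$ almost surely. Boundedness gives convergence in $L_1$.

For CTW with depth $D_n$, we have $D_n\to\infty$ and $D_n+\kappa=o(n)$. For each fixed $k$, (3) therefore yields

$$
-\log Q(Z^n)\le o(n)-\sum_{i=k+1}^n\log P(Z_i\mid Z_{i-k}^{i-1}).
$$

By the ergodic theorem, $\limsup_n-\frac1n\log Q(Z^n)\le\inf_kh_k=h$ almost surely. The Shannon–McMillan–Breiman theorem now shows that $Q$ is pointwise universal. The same argument applies to $\mathbf Y$ alone, and omitting the first $D_n$ terms does not affect either limit. ∎

**Theorem 2** *Let $n\ge2$, let $a$ and $b$ be profiles, and let $(\mathbf X,\mathbf Y)$ be stationary.*

*(i) If $\beta(g)\le b(g)$ for all $g$, then*

$$
\mathsf E\big|\widehat I_{n,D_n}-\mathrm I(\mathbf X\to\mathbf Y)\big|\le C\,\mathsf B_n(b)\log^2q .
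$$

*(ii) If $\alpha(g)\le a(g)$ for all $g$, then, for a depth $D$ depending only on $a,n,q$,*

$$
\mathsf E\big|\widehat I_{n,D}-\mathrm I(\mathbf X\to\mathbf Y)\big|\le C\,\mathsf A_n(a)\log^2q .
$$

*If moreover $a(\lceil\sqrt n\rceil)\le n^{-1/2}$, one may take $D=D_n$.*

*Proof:* The error never exceeds $2\log q$, so both claims are trivial when $D_n=0$. Assume $D_n\ge1$, which implies $D_n\ge\log n/(16\log q)$. Whenever $1\le D\le D_n$ and $g\le\lceil\sqrt n\rceil$, we have $q^{2D+1}\le n^{3/8}$ and $\eta\le Cn^{-1/8}$. In that case $\eta^{1/4}\le C/\log n$, which is within both claimed bounds.

For (i), use (6) with $D=D_n$ and $g=\lceil\sqrt n\rceil$. Lemma 2 gives $(J_D+2)/D\le C\,\mathsf B_n(b)\log^2q$. Since $b$ is nonincreasing, $\theta(g,2D)\le b(g)\le\mathsf B_n(b)$.

For (ii), let $g_*$ attain the minimum in (1), and let $\lambda$ be the corresponding denominator. Then $\mathsf A_n(a)=g_*/\lambda$ and $g_*\le\lambda\le1+\log n$. Put

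$$
k=\Big\lfloor\frac{\lambda-1}{8\log q}\Big\rfloor\le D_n .
$$

If $k=0$, then $\mathsf A_n(a)\ge1/(9\log q)$, and the claim is trivial for any depth. Otherwise $k\ge\lambda/(32\log q)$ and $\alpha(g_*)\le2^{1-\lambda}\le q^{-8k}$. By Lemma 2, every $D\ge k$ satisfies

$$
\frac{J_D+2}{D}\le\frac{J_k+2}{k}\le C\,\mathsf A_n(a)\log^2q .
$$

Take $D=k$ and $g=g_*$ in (6). By (4), $\theta(g_*,2k)\le q^{-6k}\le1/k$, which proves the bound. Under the additional assumption, take instead $D=D_n$ and $g=\lceil\sqrt n\rceil$. Then $\theta(g,2D)\le n^{1/4}n^{-1/2}\le C/\log n$. ∎

## IV. Lower bounds

We construct pairs that mix rapidly and have a positive directed information rate, but whose samples look like those of independent i.i.d. processes. Hiding dependence in parities is classical, as is the use of the birthday bound against entropy estimators [18]. The task here is to arrange the parities so that the pair obeys a prescribed mixing profile.

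### A. Hidden parity checks

Fix an integer $K$. Let $\mathbf X$ be i.i.d. on $\{0,1\}$ or $\{0,1,*\}$, with 0 and 1 equally likely and no letter of probability greater than $1/2$. Let $\mathcal Y$ be $\{0,1\}$ or $\{0,1\}^2$.

A *check* consists of a *span* $[s,t]$, with $K<t-s\le4K$, and a *form* $\Lambda(\mathbf Y)$, which is a sum modulo 2 of some bits of $Y_s^t$. Exactly one of these bits belongs to $Y_t$. We call it the *pivot*.

**Definition 3** *A check system is a shift-invariant rule that assigns a set of checks to $\mathbf X$, with the following properties.*

1. *The presence and the form of a check with span $[s,t]$ are determined by $X_s^t$.*
2. *No two checks end at the same time. The checks are divided into families, each contained in an interval of at most $4K+1$ points, and different families involve disjoint sets of bits of $\mathbf Y$.*
3. *If a check ends at $t$, then $X_{t-1}\in\{0,1\}$, and flipping $X_{t-1}$ leaves the set of checks unchanged.*

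Let $F$ be a binary function on words of length at most $4K$. The *value* of a check with span $[s,t]$ is

$$
F(X_s^{t-2})\oplus X_{t-1}.
$$

We call $X_s^{t-2}$ its *argument*. Define a law $P_F$ as follows. The bits of $\mathbf Y$ that are not pivots are independent and fair. The pivots are then set, in order of time, so that each form equals its value.

Given $\mathbf X$, the bits of each family are thus uniform on the solutions of finitely many independent linear equations. The pair is a finite-window function of an i.i.d. process, so it is stationary and ergodic. Let $\gamma$ be the probability that a check ends at time 0.

**Lemma 5** *Under every $P_F$, we have $\mathrm I(\mathbf X\to\mathbf Y)=\gamma$. Suppose that $n\ge256$ and $4\log n\le K\le8\log n$. If $\mathcal P$ contains all i.i.d. pairs, and contains $P_F$ for at least three quarters of the functions $F$, then $R_n(\mathcal P)\ge\gamma/8$.*

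*Proof:* Given $X_{-\infty}^0$ and $Y_{-\infty}^{-1}$, a pivot in $Y_0$ is determined, and the other bits of $Y_0$ are independent and fair. Hence $\mathrm H(\mathbf Y\|\mathbf X)=\log|\mathcal Y|-\gamma$.

Let $U$ be a nonempty finite sum of bits of $\mathbf Y$, and let $t$ be the last time that it involves. The conditional mean of $(-1)^U$ given $\mathbf X$ is zero unless $U$ is a sum of forms of checks. On that event, the last of these checks ends at $t$. Flipping $X_{t-1}$ preserves the event and the measure, changes the value of that check, and leaves the earlier values unchanged. So $\mathsf E(-1)^U=0$. It follows that $\mathbf Y$ is i.i.d. uniform, which proves the first claim.

Let $P_*$ be the law under which $\mathbf Y$ is i.i.d. uniform and independent of $\mathbf X$. Its directed information rate is zero. Let $\bar P$ be the average of $P_F$ over all $F$.

Consider the checks in the families that meet $[1,n]$. If their arguments are distinct, then under $\bar P$ their values are independent and fair given $\mathbf X$, and so $Y^n$ is uniform. Two checks with equal arguments have different starting points $s,s'\in[1-4K,n+4K]$, and $X_s^{s+K-1}=X_{s'}^{s'+K-1}$. For given $s\ne s'$, revealing the symbols in order shows that this has probability at most $2^{-K}$. The laws of $Z^n$ under $\bar P$ and $P_*$ are therefore within $(n+8K)^22^{-K}\le1/4$ of each other.

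Consequently, every event $E\in\sigma(Z^n)$ satisfies

$$
P_*(E)+\max_{F:\,P_F\in\mathcal P}P_F(E^c)\ge P_*(E)+\bar P(E^c)-\frac14\ge\frac12.\tag{9}
$$

Take $E=\{\tilde I\ge\gamma/2\}$. If $\tilde I$ has worst-case risk $R$ on $\mathcal P$, the left side is at most $4R/\gamma$. ∎

Call a check *crossing* if its span contains both 0 and 1. Let $P_F^0$ be the law obtained by deleting the crossing checks, so that their pivots become independent fair bits. By property 1, $Z_{-\infty}^0$ and $Z_1^\infty$ are independent under $P_F^0$. The law of $Z_{-\infty}^0$ is the same under $P_F^0$ and $P_F$. We bound the mixing coefficients of $P_F$ by comparing these two laws.

### B. $\beta$-mixing pairs

**Theorem 3** *For all alphabets with $|\mathcal X|,|\mathcal Y|\ge2$, every profile $b$, and every $n\ge256$,*

$$
R_n(\mathcal P_\beta(b))\ge c\,\mathsf B_n(b).
$$

*Proof:* We may take both alphabets to be binary. Let $K=2^k$ be the least power of two that is at least $4\log n$. Then $k\ge5$. Put $\ell=k+4$.

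*The checks.* A *marker* is an occurrence of the word $0^{\ell-1}1$ in $\mathbf X$. Two markers cannot overlap. The $k$ bits following a marker encode its *label* $\zeta$, which is uniform on $\{1,\dots,K\}$. Let $r$ be the largest odd integer not exceeding

$$
1+\#\{1\le g<K:\ b(g)\ge\zeta/K\}.
$$

This last number has mean at least $\max\{1,\sum_{g<K}b(g)\}$, and $r$ is at least half of it. Together with the monotonicity of $b$, this gives

$$
\mathsf Er\ge\frac14\Big(1+\sum_{g=1}^{K-1}b(g)\Big),\qquad \Pr(r>g)\le b(g)\quad\text{for all }g\ge1.\tag{10}
$$

For a marker starting at $s$, consider the times $t=s+K+2j$ with $1\le j\le r$. Place a check on $[s,t]$ if $X_{t-2}=X_t=1$ and $X_s^t$ contains no other marker. Its form is the sum of the $Y_i$ with $s\le i\le t$ and $i\equiv t\pmod r$. The checks of one marker make up a family.

Property 1 is clear. Since $X_t=1$, no other marker starts in $(s,t]$, so different families have disjoint spans and property 2 holds. Since $r$ is odd, the forms within a family also involve disjoint bits. The bit $X_{t-1}$ lies between two ones, so flipping it neither creates nor destroys a marker. It belongs to no label, and it is not one of the two bits tested at the end of another candidate span of its family. Thus property 3 holds.

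*The rate.* Condition on a marker at $s$, on its label, and on $X_{t-2}=X_t=1$. A second marker that starts inside the label ends before $s+K$, and the total probability of such markers is at most $\sum_{i=1}^k2^{i-\ell}\le1/8$. Those starting later and contained in $[s,t]$ have total probability at most $3K\,2^{1-\ell}=3/8$. By (10),

$$
\gamma\ge2^{-\ell}\cdot\frac14\cdot\frac12\,\mathsf Er=\frac{\mathsf Er}{128K}\ge c\,\mathsf B_n(b).
$$

*The mixing coefficients.* Fix $F$ and $g\ge1$. Let $E$ be the event that a marker with $r>g$ starts in $(-3K,0]$. By (10), $\Pr(E)\le3K\,2^{-\ell}b(g)=3b(g)/16$.

Outside $E$, every crossing check involves a bit in the gap $[1,g]$. Indeed, either its pivot lies in the gap, or its span covers the gap and $r\le g$. Since all forms involve disjoint bits, deleting such a check does not change the conditional law, given $\mathbf X$, of the bits outside the gap.

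The laws of $(Z_{-\infty}^0,Z_{g+1}^\infty)$ under $P_F$ and $P_F^0$ are therefore within $\Pr(E)$ of each other. The second is a product law with the same first marginal, so $\beta(g)\le2\Pr(E)\le b(g)$. Hence every $P_F$ belongs to $\mathcal P_\beta(b)$, and Lemma 5 applies. ∎

### C. $\alpha$-mixing pairs

We now use many overlapping checks, so that some sums of forms avoid the gap. We will ensure that every such sum that includes a crossing check reaches far into both the past and the future. Its value is then a random function of two long independent strings, and such a function has little correlation with product events, as in two-source extraction [19].

The following lemma supplies the forms. Its proof is a counting argument of the kind used to avoid forbidden words [20].

**Lemma 6** *Let $L\ge128$ and $r\ge1$ be integers. Put $K=rL$ and $\rho_j=K+jL$ for $1\le j\le r$. There are binary sequences $e_1,\dots,e_r$, indexed by $\{0,\dots,2K\}$, with the following properties.*

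*(i) $e_j(i)=1$ for $\rho_j-L<i\le\rho_j$, and $e_j(i)=0$ for $i>\rho_j$.*

*(ii) Let $j$ be the largest index in a nonempty sum modulo 2 of these sequences. If the sum vanishes on $l$ consecutive positions ending at $v\le\rho_j$, then $\rho_j-v\ge lL/64$.*

*Proof:* Choose the entries not fixed by (i) independently and uniformly. Call an interval of positions *bad* if some sum violates (ii) on it.

If $l\le32$, a violation would place the interval inside $(\rho_j-L,\rho_j]$. There $e_j=1$ and all sequences with smaller indices vanish. So no such interval is bad.

If $l>32$, the only sequences that can contribute to a violation on the interval are those with $v-l<\rho_j<v+lL/64$. There are at most $l/L+l/64+1\le l/16$ of them. A given sum with largest index $j$ vanishes at a given position $i\le\rho_j$ with probability at most $1/2$, independently across positions. Thus the interval is bad with probability at most $2^{-15l/16}$. This event depends only on the entries at positions in the interval.

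Let $p_i$ be the probability that the first $i$ positions contain no bad interval, with $p_0=1$. Then

$$
p_i\ge p_{i-1}-\sum_{33\le l\le i}2^{-15l/16}\,p_{i-l}.
$$

Since $\sum_{l\ge33}2^{-15l/16}(3/2)^{l}\le\sum_{l\ge33}(4/5)^l<1/3$, induction gives $p_i\ge\frac23p_{i-1}$. Hence $p_{2K+1}>0$. ∎

Keep the parameters and sequences of Lemma 6. Let $\mathcal X=\{0,1,*\}$ with $\Pr(X_i=*)=1/(8K)$, and write $Y_i=(Y_i^-,Y_i^+)$. Whenever $X_\tau=*$ is the only star in $[\tau-\rho_j,\tau+\rho_j]$, place a check on this interval with the form

$$
\bigoplus_{i=0}^{\rho_j}e_j(i)\big(Y^-_{\tau-i}\oplus Y^+_{\tau+i}\big).\tag{11}
$$

The checks of one star make up a family, and their spans are nested. Between two consecutive stars, the left family uses only bits $Y_i^+$ and the right family only bits $Y_i^-$. The set of checks depends only on the positions of the stars. So this is a check system. Let $\alpha_F(g)$ denote the mixing coefficient of $P_F$, and let $\mathsf E_F$ denote the average over all $F$.

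**Lemma 7** *This system satisfies $\gamma\ge1/(16L)$, and $\alpha_F(g)=0$ for every $F$ when $g>256r$. Moreover, for an absolute constant $C_1$,*

$$
\mathsf E_F\,\alpha_F(g)\le C_12^{-gL/1024}\qquad\text{for all }g\ge1 .
$$

*Proof:* First, $\gamma\ge\frac r{8K}\big(1-\frac{4K}{8K}\big)=\frac1{16L}$.

Fix $g$ and condition on the set $\mathcal M$ of positions of the stars. The other symbols of $\mathbf X$ are then independent fair bits. The crossing checks belong to at most two families: that of the last star in $(-\infty,0]$ and that of the first star in $[1,\infty)$.

For a set $\mathcal S$ of crossing checks, let $\Lambda_{\mathcal S}$ be the sum of their forms, and let $\sigma_{\mathcal S}(\mathbf X)$ be $-1$ raised to the sum of their values. The forms are linearly independent, so the density of $P_F$ with respect to $P_F^0$ is

$$
\prod_{\text{crossing checks}}\big(1+(-1)^{\text{form}+\text{value}}\big)=\sum_{\mathcal S}\sigma_{\mathcal S}(-1)^{\Lambda_{\mathcal S}}.
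$$

Let $\mathsf E^0$ be expectation under $P_F^0$. For $A\in\sigma(Z_{-\infty}^0)$ and $B\in\sigma(Z_{g+1}^\infty)$, we obtain

$$
P_F(A\cap B\mid\mathcal M)-P_F^0(A\cap B\mid\mathcal M)=\sum_{\mathcal S\ne\emptyset}\Delta_{\mathcal S},\qquad
\Delta_{\mathcal S}=\mathsf E^0\big[\mathbf 1_A\mathbf 1_B\,\sigma_{\mathcal S}(-1)^{\Lambda_{\mathcal S}}\mid\mathcal M\big].\tag{12}
$$

Define the *reach* of a crossing check with span $[s,t]$ as $\min\{1-s,\,t-g\}$. It is at most the radius of the span, and so at most $2K$. Let $d(\mathcal S)$ be the largest reach in $\mathcal S$.

*Step 1: $\Delta_{\mathcal S}=0$ unless $d(\mathcal S)\ge gL/128$.* Under $P_F^0$, condition on $\mathbf X$ and on the bits of $\mathbf Y$ outside the gap $[1,g]$. The bits in the gap are uniform subject to the noncrossing checks. Hence the conditional mean of $(-1)^{\Lambda_{\mathcal S}}$ is zero, unless adding the forms of some noncrossing checks to $\Lambda_{\mathcal S}$ cancels every bit in the gap.

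Suppose that such a cancellation occurs. It then occurs separately within each family. Take a family that meets $\mathcal S$, with its star at $\tau$, and let $\rho_j$ be the largest radius among its checks in the sum. Because the spans are nested, this check is crossing and belongs to $\mathcal S$. It cannot end in the gap, since its pivot would not be cancelled. So its span covers the gap.

Let $v=\max\{|1-\tau|,|g-\tau|\}$, and choose a side of $\tau$ containing a point of the gap at distance $v$. That side, including $\tau$ itself, contains at least $g/2$ points of the gap. Their distances from $\tau$ are consecutive integers ending at $v$. By (11), the corresponding sum of the sequences of Lemma 6 vanishes at these distances. That lemma gives $\rho_j-v\ge gL/128$, and the reach of the check is at least $\rho_j-v$.

If $g>256r$, then $gL/128>2K$, so every term in (12) vanishes and $\alpha_F(g)=0$.

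*Step 2: counting the sets.* Let $d\ge gL/128$, which implies $d\ge g$. A crossing check of reach at most $d$ satisfies $1\le\min\{1-s,t\}\le2d$. Within a family, this minimum increases by $L$ from one check to the next. There are thus at most $4d/L+2$ such checks, and at most $2^{4d/L+2}\le4\cdot2^{d/8}$ sets with $d(\mathcal S)=d$.

*Step 3: bounding one term.* Let $d(\mathcal S)=d$. Write $x^-,x^0,x^+$ for the bits of $\mathbf X$ before, inside, and after the gap. Under $P_F^0$, the processes $Y_{-\infty}^0$ and $Y_1^\infty$ are generated independently from $x^-$ and from $(x^0,x^+)$. Averaging over $\mathbf Y$ therefore gives

$$
\Delta_{\mathcal S}=\mathsf E\big[\varphi(x^-)\,\psi(x^0,x^+)\,\sigma_{\mathcal S}(x^-,x^0,x^+)\big],\qquad|\varphi|,|\psi|\le1 .
$$

Apply Jensen's inequality in $x^0$, and then the Cauchy–Schwarz inequality twice, as in [21]. This yields

$$
|\Delta_{\mathcal S}|^4\le\Gamma_{\mathcal S}\triangleq\mathsf E\prod_{i,i'\in\{1,2\}}\sigma_{\mathcal S}(x_i^-,x^0,x_{i'}^+),
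$$

where the subscripts denote independent copies. The right side does not depend on $A$ or $B$.

Choose a check in $\mathcal S$ of reach $d$, and consider its argument in the configuration $(x_1^-,x^0,x_1^+)$. The product has mean zero over $F$ unless this word equals one of the other arguments appearing in it. Only two kinds of arguments have the same length.

- Three come from the same check in the other configurations. The argument contains at least $d-3$ bits on each side of the gap, so each coincidence has probability at most $2^{3-d}$.
- At most four come from a check of the same radius $\rho_j\ge d$ in the other family. The first $\rho_j$ positions of the two spans are disjoint and contain no stars, so each coincidence has probability at most $2^{-d}$.

Hence $\mathsf E_F\Gamma_{\mathcal S}\le2^{5-d}$, and $\mathsf E_F\Gamma_{\mathcal S}^{1/4}\le2^{(5-d)/4}$.

*Step 4: summing.* Since $P_F^0(A\cap B)=P_F(A)P_F^0(B)$, we have

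$$
\alpha_F(g)\le2\sup_{A,B}\big|P_F(A\cap B)-P_F^0(A\cap B)\big|.
$$

Average (12) over $\mathcal M$ and use the three preceding steps:

$$
\mathsf E_F\,\alpha_F(g)\le8\sum_{d\ge gL/128}2^{d/8}\,2^{(5-d)/4}\le C_12^{-gL/1024}.\qquad∎
$$

**Theorem 4** *If $|\mathcal X|\ge3$ and $|\mathcal Y|\ge4$, then, for every profile $a$ and every $n\ge256$,*

$$
R_n(\mathcal P_\alpha(a))\ge c\,\mathsf A_n(a).
$$

*Proof:* Put $\epsilon=\mathsf A_n(a)\le1$. Fix an absolute constant $L_0\ge2048$ such that $C_1\sum_{g\ge1}2^{-gL_0/2048}\le1/4$.

The class $\mathcal P_\alpha(a)$ contains all stationary 1-dependent pairs. If $\epsilon\log n<2L_0$, then Theorem 3 with $b=0$ gives a risk of at least $c/\log n\ge c\epsilon/(2L_0)$.

Otherwise, take

$$
L=\lceil L_0/\epsilon\rceil\le\log n,\qquad r=\lceil(4\log n)/L\rceil .
$$

Then $4\log n\le K\le5\log n$ and $256r=256K/L\le\epsilon\log n$. For $g\le256r$, the definition of $\epsilon$ gives

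$$
\max\{a(g),1/n\}\ge2^{1-g/\epsilon}\ge2/n,
$$

and hence $a(g)\ge2^{-g/\epsilon}\ge2^{-gL/2048}$.

By Lemma 7, Markov's inequality, and the union bound, at least three quarters of the functions $F$ satisfy $\alpha_F(g)\le2^{-gL/2048}$ for all $g$. Since $\alpha_F(g)=0$ for $g>256r$, the corresponding laws belong to $\mathcal P_\alpha(a)$. Lemma 5 gives a risk of at least $1/(128L)\ge\epsilon/(256L_0)$. ∎

## V. Minimax rates and examples

Theorems 2–4 combine into the following statement.

**Corollary 1** *For every $n\ge256$ and every profile $b$,*

$$
c\,\mathsf B_n(b)\le R_n(\mathcal P_\beta(b))\le C\,\mathsf B_n(b)\log^2q .
$$

*If also $|\mathcal X|\ge3$ and $|\mathcal Y|\ge4$, then, for every profile $a$,*

$$
c\,\mathsf A_n(a)\le R_n(\mathcal P_\alpha(a))\le C\,\mathsf A_n(a)\log^2q .
$$

In the examples below, the alphabets and the profile are fixed.

### A. $\beta$-mixing pairs

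Uniformly consistent estimation over $\mathcal P_\beta(b)$ is possible exactly when $b(g)\to0$. The single estimator $\widehat I_{n,D_n}$ attains all of the following rates.

| Profile | Order of the minimax risk |
|---|---|
| $\sum_gb(g)<\infty$, including $b=0$ | $1/\log n$ |
| $b(g)=1/g$ | $(\log\log n)/\log n$ |
| $b(g)=g^{-p}$, $0<p<1$ | $(\log n)^{-p}$ |

### B. $\alpha$-mixing pairs

Assume $|\mathcal X|\ge3$ and $|\mathcal Y|\ge4$. As $n\to\infty$, $\mathsf A_n(a)$ decreases to $\inf_gg/\log(2/a(g))$. Thus uniformly consistent estimation over $\mathcal P_\alpha(a)$ is possible exactly when

$$
\inf_{g\ge1}a(g)^{1/g}=0 .
$$

For $a(g)=2^{-g^p}$ with $p>1$, the minimax risk has order $(\log n)^{-(1-1/p)}$, and $\widehat I_{n,D_n}$ attains it. For $a(g)=\lambda^g$ with $0<\lambda<1$, the risk is at least $c/\log(2/\lambda)$ for all $n\ge256$, although Theorem 1 gives consistency for each individual pair.

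### C. Detection of causal influence

Inequality (9) also applies to tests. Consider a test between independent i.i.d. processes and the members of $\mathcal P_\beta(b)$ with $\mathrm I(\mathbf X\to\mathbf Y)\ge c\,\mathsf B_n(b)$. For $n\ge256$, its two worst-case error probabilities sum to at least $1/2$. Conversely, by Theorem 2 and Markov's inequality, thresholding $\widehat I_{n,D_n}$ distinguishes a zero rate from rates above a sufficiently large multiple of $\mathsf B_n(b)$, with any prescribed error probability, uniformly over $\mathcal P_\beta(b)$.

The difficult pairs in our lower bounds depend on $n$, so there is no conflict with the faster rates known for a fixed Markov pair [5], [6]. We have not determined the optimal dependence on $q$, nor whether Theorem 4 holds for smaller alphabets.

## References

[1] J. Massey, "Causality, feedback and directed information," *Proc. Int. Symp. Inf. Theory Applic.*, pp. 303–305, 1990.

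[2] G. Kramer, *Directed Information for Channels with Feedback*, Ph.D. dissertation, ETH Zurich, 1998.

[3] D. Tsur, O. Sabag, N. Kashyap, H. Permuter, and G. Kramer, "Directed information: Estimation, optimization and applications in communications and causality," arXiv:2602.09711, 2026.

[4] L. Zhao, H. Permuter, Y.-H. Kim, and T. Weissman, "Universal estimation of directed information," *Proc. IEEE Int. Symp. Inf. Theory*, 2010.

[5] J. Jiao, H. H. Permuter, L. Zhao, Y.-H. Kim, and T. Weissman, "Universal estimation of directed information," *IEEE Trans. Inf. Theory*, vol. 59, pp. 6220–6242, 2013.

[6] I. Kontoyiannis and M. Skoularidou, "Estimating the directed information and testing for causality," *IEEE Trans. Inf. Theory*, vol. 62, pp. 6053–6067, 2016.

[7] Z. Talata, "Divergence rates of Markov order estimators and their application to statistical estimation of stationary ergodic processes," *Bernoulli*, vol. 19, pp. 846–885, 2013.

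[8] J. O. Santana and R. F. Ferreira, "Concentration of empirical entropy and transfer entropy for non-regular chains with unbounded memory," arXiv:2609.32713, 2026.

[9] P. C. Shields, "Universal redundancy rates do not exist," *IEEE Trans. Inf. Theory*, vol. 39, pp. 520–524, 1993.

[10] P. C. Shields and B. Weiss, "Universal redundancy rates for the class of B-processes do not exist," *IEEE Trans. Inf. Theory*, vol. 41, pp. 508–512, 1995.

[11] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probab. Surveys*, vol. 2, pp. 107–144, 2005.

[12] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inf. Theory*, vol. 41, pp. 653–664, 1995.

[13] T. J. Tjalkens, Y. M. Shtarkov, and F. M. J. Willems, "Sequential weighting algorithms for multi-alphabet sources," *6th Joint Swedish-Russian Int. Workshop Inf. Theory*, pp. 230–234, 1993.

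[14] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, vol. 37, pp. L55–L57, 2004.

[15] A. Winter, "Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.*, vol. 347, pp. 291–313, 2016.

[16] V. G. Vovk, "On a randomness criterion," *Soviet Math. Dokl.*, vol. 35, pp. 656–660, 1987.

[17] Ł. Dębowski and T. Steifer, "Universal coding and prediction on ergodic Martin-Löf random points," arXiv:2005.03627.

[18] T. Batu, S. Dasgupta, R. Kumar, and R. Rubinfeld, "The complexity of approximating the entropy," *SIAM J. Comput.*, vol. 35, pp. 132–150, 2005.

[19] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, pp. 230–261, 1988.

[20] J. S. Miller, "Two notes on subshifts," *Proc. Amer. Math. Soc.*, vol. 140, pp. 1617–1622, 2012.

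[21] L. Babai, N. Nisan, and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. System Sci.*, vol. 45, pp. 204–232, 1992.
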